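# Converse convergence theorems for optimal multipoint methods under weak conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ball convergence theorems for multipoint methods assume only a Lipschitz first derivative and leave the order to be found numerically. We prove that the order itself forces the missing derivatives. Apply an optimal weight-function method of Newton or Steffensen type, with $n\ge3$ evaluations, to the real equations $F(x)=c$, where $F'$ is locally Lipschitz and takes values admissible for the method. If the method has an exact order, whatever its value, on a set of roots of second category, then $F^{(n-1)}$ has bounded variation on an interval. At almost every root in that interval the order is at least $2^{n-1}$. A corresponding theorem holds for Jarratt's method and for the three-step method studied by Argyros and George (Arab J Math 4:81–90, 2015). We also consider arbitrary deterministic methods using $n$ linear measurements. A translation-invariant norm dominating the $C^1$ norm admits a uniform ball convergence theorem of order $2^{n-1}$, stable under small polynomial perturbations, exactly when it bounds the $n$th derivative.

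**Mathematics Subject Classification** 65H05 · 41A27 · 65Y20

## 1 Introduction

We study iterative methods for the equation

$$F(x)=c, \tag{1.1}$$

where $D\subseteq\mathbb R$ is an open interval and $F:D\to\mathbb R$ has a nowhere vanishing derivative. The behaviour of a method *at* $x^*\in D$ refers to the choice $c=F(x^*)$. Let $\Phi(x)$ be the result of one iteration from $x$. The method has *exact order* $p$ at $x^*$ if $|\Phi(x)-x^*|/|x-x^*|^p$ stays between two positive constants as $x\to x^*$.

Kung and Traub [11] attained order $2^{n-1}$ with $n$ evaluations and conjectured that this is optimal. Woźniakowski [15] proved the conjecture for Hermitian information, and Colbrook [5] recently proved it in general. These results concern analytic functions, although the iterations contain only $F$ and $F'$.

Argyros and George [1] therefore studied convergence under Lipschitz conditions on first derivatives and first divided differences. They proposed recovering the order through the computational order of convergence [14], without using higher derivatives. This leaves a basic question open. Can a method have its order, or any order, when those derivatives do not exist?

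Fix $n\ge3$ and $\gamma\in\mathbb R$. Square brackets denote divided differences, with $F[x,x]=F'(x)$. Our first class of methods is

$$\begin{aligned}
&x_0=x,\qquad w=x+\gamma(F(x)-c),\qquad \sigma=F[x,w],\\
&x_{k+1}=x_k-(F(x_k)-c)\,W_k(\sigma;t_0,\dots,t_k)\quad(0\le k\le n-2),\\
&\Phi(x)=x_{n-1},
\end{aligned} \tag{1.2}$$

where $t_0=F(x)-c$ and $t_k=(F(x_k)-c)/(F(x_{k-1})-c)$. If a substep reaches $x^*$, the output is $x^*$.

The admissible slopes form an open set $\Sigma$ on which $\sigma(1+\gamma\sigma)\ne0$. Each weight $W_k$ is $C^\infty$ near $\Sigma\times\{0\}$, with $W_k(\sigma;0)=1/\sigma$. We call (1.2) *optimal* if $x_k-x^*=O(|x-x^*|^{2^k})$ for every $k\le n-1$ and every analytic $F$ with $F'(x^*)\in\Sigma$. Examples are the methods of Ostrowski and King [10], both Kung–Traub families, and the eighth-order methods of Bi, Ren and Wu [2]; see also [12].

We also treat the method of [1],

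$$y=x-\frac23\,\frac{F(x)-c}{F'(x)},\qquad
z=x-\frac{3F'(y)+F'(x)}{6F'(y)-2F'(x)}\,\frac{F(x)-c}{F'(x)},\qquad
\Phi(x)=z-\frac{F(z)-c}{Q'(z)}, \tag{1.3}$$

where $Q$ is the cubic interpolating $F$ at $x,x,y,z$. Here $z$ is Jarratt's iterate [9], in the form used in the proof of [1], at (2.25).

To see what is at stake, consider

$$F(x)=x+\sum_{j\ge1}5^{-j}\sin(2^jx). \tag{1.4}$$

Its derivative is Lipschitz and lies in $[1/3,5/3]$. The methods above converge locally at every root, provided these slopes are admissible. We show that, outside a set of roots of first category, they have no exact order at all.

Our results are inverse theorems in the sense of approximation theory [7]. The closest antecedent of Sect. 2 is the principle that differences of constant sign imply smoothness, due to Popoviciu [13] and to Boas and Widder [3]. Here the nodes depend on the unknown function and occupy several scales, and the differences contain nonlinear terms. Section 3 adapts Colbrook's adversary. We know of no earlier converse theorem of either kind for these methods.

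Section 2 treats (1.2) and (1.3) for a single function, with no uniformity assumption. Section 3 treats arbitrary methods under a uniform estimate. Section 4 gives examples.

## 2 Converse theorems for methods (1.2) and (1.3)

Throughout this section $F'$ is locally Lipschitz. For (1.2) we assume $F'(D)\subset\Sigma$. Higher derivatives are distributional, and $BV$ means bounded variation. Thus $F^{(n-1)}\in BV$ gives an $n$th derivative almost everywhere. We write $a\asymp b$ when $a/b$ lies between positive constants.

Call a method *non-terminating at* $x^*$ if $\Phi(x)\ne x^*$ throughout some one-sided punctured neighbourhood of $x^*$. Any exact order implies this property.

We use the Curry–Schoenberg formula [6]. If nodes $z_0,\dots,z_j$ span a nondegenerate closed interval $\Delta$, then

$$u[z_0,\dots,z_j]=\frac1{j!}\int Mu^{(j)},$$

where the B-spline $M$ has integral one, is supported on $\Delta$, is positive inside $\Delta$, and is at most $j/|\Delta|$. In particular, when $u^{(j)}$ is a measure,

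$$|u[z_0,\dots,z_j]|\le |u^{(j)}|(\Delta)/|\Delta|. \tag{2.1}$$

We first introduce some auxiliary functions for (1.2). Put

$$g=F^{-1},\quad h=F(x)-c,\quad y_k=F(x_k)-c,\quad y_{-1}=F(w)-c=(1+\gamma\sigma)h,$$

so that $|h|\asymp|x-x^*|$. Define

$$\varepsilon_k=g[c+y_k,c]-W_k(\sigma;t_0,\dots,t_k). \tag{2.2}$$

Then $t_0=y_0=h$ and

$$x_{k+1}-x^*=y_k\varepsilon_k,\qquad t_{k+1}=F[x_{k+1},x^*]\,\varepsilon_k,\qquad y_{k+1}=t_{k+1}y_k. \tag{2.3}$$

We use (2.2) and (2.3) as definitions when $y_k=0$. All these quantities are then continuous in $(c,h)$. By induction, locally uniformly in $c$, we have $\varepsilon_k,t_k=O(h)$. Hence $y_k=O(h^2)$ for $k\ge1$.

Finally, put

$$Z_k=(c+y_{-1},c+y_0,\dots,c+y_k,c),\qquad \pi_k=(-1)^{k+1}y_{-1}y_0\cdots y_{k-1}.$$

Give $t_i$ the weight $\nu_i$, where $\nu_0=1$ and $\nu_i=2^{i-1}$ for $i\ge1$.

**Lemma 2.1** *There are smooth functions $R_k$, depending only on the method, such that*

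$$\varepsilon_k=\pi_k\,g[Z_k]+R_k(\sigma;t_0,\dots,t_k) \tag{2.4}$$

*whenever $h$ is small and $\pi_k\ne0$. If the method is optimal, the Taylor expansion of $R_k$ in $t$ has no term of weight below $2^k$. Consequently,*

$$|R_k|\le C\max_{i\le k}|t_i|^{2^k/\nu_i}. \tag{2.5}$$

*Proof* Translate so that $c=0$. For $-1\le i<j\le k$ set

$$B_{ij}=y_i\cdots y_{j-2}\,g[y_i,\dots,y_j].$$

Then $B_{-1,0}=1/\sigma$, and $B_{i,i+1}=W_i/(1-t_{i+1})$ for $i\ge0$. For $j\ge i+2$,

$$B_{ij}=\frac{(y_{j-2}/y_i)B_{i,j-1}-B_{i+1,j}}{1-y_j/y_i}.$$

The ratios here are monomials in $t_1,\dots,t_k$ and $(1+\gamma\sigma)^{-1}$, and $y_j/y_i$ vanishes at $t=0$. So each $B_{ij}$ is a smooth function of $(\sigma,t)$. Newton's interpolation formula gives

$$g[y_k,0]=V_k+\pi_k\,g[Z_k],\qquad V_k=\sum_{i=-1}^{k-1}(-1)^{k-1-i}\frac{y_{k-1}}{y_i}B_{ik}.$$

This is (2.4) with $R_k=V_k-W_k$.

We prove the second assertion by induction on $k$. Let $R_k^*$ be the part of $R_k$ of weight $2^k$. Once the assertion holds through index $k$, (2.3) and (2.4) show, for smooth $g$, that $t_i/h^{\nu_i}\to\kappa_i$ for $i\le k+1$ as $h\to0$ with $\pi_k\neq0$. Here $\kappa_0=1$ and

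$$\kappa_{k+1}=\sigma\left[(-1)^{k+1}(1+\gamma\sigma)\Big(\prod_{i<k}\kappa_i^{\,k-i}\Big)\frac{g^{(k+2)}(c)}{(k+2)!}+R_k^*(\sigma;\kappa_0,\dots,\kappa_k)\right], \tag{2.6}$$

with $\sigma=1/g'(c)$.

Suppose the assertion holds below index $k$. By the triangular form of (2.6), a polynomial $g$ realizes any prescribed $\sigma\in\Sigma$ and any nonzero $\kappa_1,\dots,\kappa_k$. If the least weight occurring in $R_k$ were $d<2^k$, we could choose these values so that the part of weight $d$ is nonzero at $(\sigma;1,\kappa_1,\dots,\kappa_k)$. Then $|x_{k+1}-x^*|\asymp|h|^{2^k+d}$, contradicting optimality. Taylor's theorem gives (2.5). □

The successive choices $W_k=V_k$ give the inverse interpolation methods of Kung and Traub, for which $R_k=0$.

The derivation of (2.6) uses only the convergence of $g[Z_i]$ to the corresponding Taylor coefficients for $i\le k$. We will apply it in that generality.

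If $g^{(n-1)}$ is bounded, successive use of (2.3)–(2.5) gives the direct estimate

$$|\Phi(x)-x^*|\le C\big(1+|g[Z_{n-2}]|\big)|h|^{2^{n-1}} \tag{2.7}$$

whenever the error is nonzero.

The next lemma gains a derivative from a one-sided inequality.

**Lemma 2.2** *Let $1\le k\le n-2$, and let $g^{(k+1)}$ be bounded on one side on an open interval $I$. Suppose that, for a fixed sign $s$, all $c\in I$ and $0<h<h_0$, we have $\pi_k\ne0$ and*

$$s\,g[Z_k]\ge-C\big(1+g[Z_{k-1}]^2\big). \tag{2.8}$$

*Then $s\,g^{(k+2)}$ is bounded below on some open subinterval.*

*Proof* Choose $u(y)=\pm g(y)+Ay^{k+1}$ so that $\mu=u^{(k+1)}\ge1$. After shrinking $I$, this is a finite measure on a neighbourhood of $\bar I$, and $|g^{(k+1)}|\le C\mu$. Since $u[Z_k]=\pm g[Z_k]$, we absorb this sign into $s$.

The two *far* nodes of $Z_k$ are $c+h$ and

$$\zeta(c)=c+y_{-1}=F(g(c+h)+\gamma h).$$

We have $|\zeta-c|\asymp h$ and $\zeta'=F'(w)/F'(x)=1+O(h)$. The other nodes are *near*. Fix $L\ge k$ so that the far nodes lie within $Lh$ of $c$ and the near nodes within $Lh^2$. Define

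$$m_r(c)=r^{-1}\mu([c-Lr,c+Lr]).$$

Then $m_r\ge1$, $rm_r\le C$ and $\int_I m_r\le C$. By (2.1) and (2.8),

$$s\,u[Z_k]\ge-Cm_h^2.$$

*Step 1: replacing the near nodes.* Let

$$Z^*=(\zeta,c+h,c+h^2,c+2h^2,\dots,c+kh^2,c).$$

We claim that

$$|u[Z_k]-u[Z^*]|\le C(m_h+m_{h^2}). \tag{2.9}$$

Both lists have multiplicities at most two. By mollifying $u$ with the nodes fixed, it suffices to treat smooth $u$.

Moving one near node from $\xi$ to $\xi'$ changes the difference by $(\xi'-\xi)\,u[\zeta,c+h,Y]$. Here $Y$ consists of $k+2$ near nodes, including $\xi$ and $\xi'$. Apply the divided-difference recurrence twice, always using one far and one near node. This expresses $u[\zeta,c+h,Y]$ through four differences of order $k+1$, with coefficients $O(h^{-2})$.

Three of them contain both a far and a near node, and are $O(m_h)$ by (2.1). The fourth is $u[Y]$, and (2.1) gives $|\xi'-\xi||u[Y]|\le h^2m_{h^2}$. Since $|\xi'-\xi|\le2Lh^2$, moving the nodes one at a time proves (2.9).

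*Step 2: a differential inequality.* Take primitives $G_1'=u$ and $G_2'=G_1$. For fixed $h$, put

$$U(c)=G_2[Z^*],\qquad v(c)=G_1[Z^*].$$

Up to the factor $1/(k+2)!$, these are B-spline averages of $u^{(k)}$ and $\mu$. In particular, $0\le v\le Cm_h$.

For $G=G_1,G_2$ we have

$$\frac{d}{dc}G[Z^*]=G'[Z^*]+(\zeta'-1)\,G[Z^*,\zeta].$$

By (2.1), $G_2[Z^*,\zeta]=O(m_h)$. One use of the recurrence, followed by (2.1), gives $G_1[Z^*,\zeta]=O(m_h/h)$. Together with (2.9), this yields

$$U'=v+O(hm_h),\qquad sv'\ge-C(m_h^2+m_{h^2}). \tag{2.10}$$

Rescale $Z^*$ by $y\mapsto(y-c)/h$. On $[1/4,1/2]$ the resulting B-spline is positive and depends continuously on the knots, including in the limit $h=0$. Compactness gives

$$v(c)\ge C^{-1}h^{-1}\mu([c+h/4,c+h/2]).$$

Therefore

$$m_h(c)\le C\sum_{|j|\le4L+2}v(c+jh/4). \tag{2.11}$$

*Step 3: absorbing the quadratic term.* Choose an open interval $J\subset I$ with $\mu(J)\le\eta$, and let $0\le\phi\in C_c^\infty(J)$. Below, $C$ is independent of $J$, $\phi$ and small $h$, while $C_\phi$ is independent of $h$.

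Write $|v'|=sv'+2(sv')_-$ and integrate the first term by parts. By (2.10),

$$\int|v'|\phi\le C_\phi+C\int m_h^2\phi.$$

Next use (2.11) and translate the integrals. Translation changes $\phi$ by $O(h)$, and $h\int v^2\le C\int v\le C$. Hence

$$\int m_h^2\phi\le C_\phi+C\int v^2\phi.$$

The oscillation of $u^{(k)}$ on $J$ is at most $\eta$. So $|U-U_0|\le\eta$ on the support of $\phi$, for some constant $U_0$. The first relation in (2.10) gives

$$\int v^2\phi\le C_\phi-\int(U-U_0)(v\phi)'\le C_\phi+\eta\int|v'|\phi.$$

For sufficiently small $\eta$, these three inequalities bound $\int|v'|\phi$ independently of $h$.

As $h\to0$, we have $U\to u^{(k)}/(k+2)!$ and $hm_h\to0$ in $L^1_{\rm loc}$. Thus $v\to\mu/(k+2)!$ as distributions. It follows that $\mu'$ is a measure on $J$, so $\mu$ has a locally bounded density. Now $m_h$ and $m_{h^2}$ are locally uniformly bounded. Passing to the limit in (2.10) proves the lemma. □

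**Theorem 2.3** *Let (1.2) be optimal, and let $F'$ be locally Lipschitz with values in $\Sigma$. Suppose that the method is non-terminating on a subset of $D$ of second category. Then $F^{(n-1)}\in BV(J)$ for some nonempty open interval $J\subset D$. At almost every $x^*\in J$,*

$$\Phi(x)-x^*=O\big(|x-x^*|^{2^{n-1}}\big).$$

*If the method is non-terminating outside a set of first category, such intervals have dense union.*

*Proof* By (2.3), $\Phi(x)\ne x^*$ exactly when $h$ and all the $\varepsilon_k$ are nonzero. At a non-terminating root, each $\varepsilon_k$ therefore has constant sign for small $h$ on one side of zero.

Work in a compact interval of values of $c$ in which the non-terminating roots are of second category. For signs $\tau,s_0,\dots,s_{n-2}$ and large integers $j$, the sets

$$\{c:\ s_k\varepsilon_k(c,h)\ge0\ \text{ for all }k\text{ and }0<\tau h<1/j\}$$

are closed. There are countably many of them, so one contains an interval. We may assume $\tau=1$. Otherwise replace $F,c,\gamma$ by their negatives and $W_k$ by $-W_k(-\sigma;-t_0,t_1,\dots,t_k)$, which leaves the iterates unchanged.

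Consider the following assertion.

$(A_k)$ *On some open subinterval, $g^{(k+1)}$ is bounded on one side, and $|t_i|\asymp h^{\nu_i}$ for $i<k$, uniformly for small $h>0$.*

Assertion $(A_1)$ holds because $g'$ is Lipschitz. We show, for $1\le k\le n-2$, that $(A_k)$ implies either $(A_{k+1})$ or that $g$ is $C^\infty$ on an interval.

Under $(A_k)$, the product $\pi_k$ has constant sign and $|\pi_k|\asymp h^{2^k}$. Lemma 2.1 at index $k-1$ gives

$$|t_k|\le Ch^{2^{k-1}}\big(1+|g[Z_{k-1}]|\big).$$

By (2.5), it follows that

$$|R_k|\le Ch^{2^k}\big(1+g[Z_{k-1}]^2\big).$$

Dividing $s_k\varepsilon_k\ge0$ by $|\pi_k|$ yields (2.8). By Lemma 2.2, $g^{(k+2)}$ is bounded on one side on a smaller interval. There $g^{(k+1)}$ is locally $BV$.

At each continuity point $c_0$ of $g^{(k+1)}$, we have

$$t_k/h^{\nu_k}\to\kappa_k(c_0)\qquad\text{as }(c,h)\to(c_0,0+).$$

If one of these limits is nonzero, $(A_{k+1})$ holds near that point.

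Otherwise $\kappa_k=0$ almost everywhere. In formula (2.6) for $\kappa_k$, the coefficient of $g^{(k+1)}$ is nonzero by $(A_k)$. Hence $g$ satisfies almost everywhere an equation

$$g^{(k+1)}=\Psi(g',\dots,g^{(k)})$$

with $\Psi$ smooth. Since $g^{(k)}$ is locally Lipschitz, repeated differentiation shows that $g$ is $C^\infty$.

We thus reach either a smooth interval or $(A_{n-1})$. In both cases $g^{(n-1)}\in BV$ on an interval. The formulas for derivatives of an inverse transfer this property to $F$.

For almost every $c$ in that interval, $|g^{(n)}|([c-r,c+r])=O(r)$. Estimates (2.1) and (2.7) give the stated order from both sides. Applying the result in every subinterval of $D$ gives the last assertion. □

**Corollary 2.4** *Let (1.2) be optimal, and let $F'$ be locally Lipschitz with values in $\Sigma$. Suppose that the method has the same exact order $p$ at all but countably many points of $D$. Then $p\ge2^{n-1}$, and $F^{(n-1)}$ is locally Lipschitz on a dense open set. If $p>2^{n-1}$, then $F$ is $C^\infty$ on a dense open set.*

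*Proof* Theorem 2.3 gives $p\ge2^{n-1}$. By Baire's theorem, every interval contains a subinterval on which $|\Phi(x)-x^*|\le C|h|^p$ uniformly for small $h$. Run the preceding induction there. We need only consider the outcome $(A_{n-1})$.

In that case $|y_{n-2}|$ and $|\pi_{n-2}|$ are both comparable to $h^{2^{n-2}}$. By (2.3)–(2.5), $g[Z_{n-2}]$ is bounded. Applying Lemma 2.2 with each sign shows that $g^{(n)}$ is bounded on a subinterval.

At Lebesgue points of $g^{(n)}$, estimate (2.1) gives $g[Z_{n-2}]\to g^{(n)}(c)/n!$. If $p>2^{n-1}$, then $\kappa_{n-1}=0$ at these points. The differential equation argument again makes $g$ smooth. □

Jarratt's step evaluates $F'$ twice and needs a different argument.

**Theorem 2.5** *Let $F'$ be locally Lipschitz and nowhere zero. Suppose that Jarratt's method, or method (1.3), is non-terminating on a set of second category. Then $F'''\in BV(J)$ for some nonempty open interval $J$. At almost every $x^*\in J$, the iterates in (1.3) satisfy*

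$$z-x^*=O(|x-x^*|^4),\qquad \Phi(x)-x^*=O(|x-x^*|^7).$$

*Proof* If $z=x^*$, then $\Phi(x)=x^*$. So in either case Jarratt's method is non-terminating on the given set.

In this proof put $a=x^*$, $h=x-a$, $f=F'$, and

$$S=\frac1h\int_a^{a+h}f,\qquad \alpha=f(a+h)-S,\qquad \beta=f(a+h/3)-S.$$

Then $y=a+h/3+2h\alpha/(3f(x))$. With $b=f(y)-S$, direct substitution gives

$$z-a=\frac{hN}{f(x)(6f(y)-2f(x))},\qquad N=S(\alpha+3b)+2\alpha(3b-\alpha). \tag{2.12}$$

The Baire argument used above gives an interval of roots on which $N\geq0$, or $N\le0$, for all $h$ in a fixed one-sided neighbourhood of zero. By reflection, assume $h>0$.

Let $q$ be the mean of $f'$ between $a+h/3$ and $y$. Set

$$\Lambda_hf(a)=f(a+h)+3f(a+h/3)-4S,\qquad E_h(a)=q+\frac{3\beta-\alpha}{h},$$

taking $E_h(a)=0$ when $\alpha=0$. Since $b=\beta+2h\alpha q/(3f(x))$ and $\alpha=O(h)$,

$$N=S\Lambda_hf+2h\alpha E_h+O(h^3). \tag{2.13}$$

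The operator $\Lambda_h$ annihilates quadratics, and $h^{-3}\Lambda_hf\to f'''/54$ as distributions. Thus $\int\phi\,\Lambda_hf=O(h^3)$ for every test function $\phi$. The sign of $N$ bounds $\Lambda_hf$ on one side through (2.13). Consequently,

$$\|\Lambda_hf\|_1\le Ch^3+Ch^2\|E_h\|_1. \tag{2.14}$$

Here and below, norms are taken on successively smaller intervals. Since $E_h$ is bounded, we first obtain $\|\Lambda_hf\|_1=O(h^2)$.

We improve this with Calderón's reproducing formula [4]. Extend $f$ from the interval to a compactly supported Lipschitz function. Write $\Lambda_tf=f*\lambda_t$, where $\lambda$ is a compactly supported real measure of total mass zero, and subscripts denote mass-preserving dilation. Choose $\psi\in C_c^\infty$ with $\widehat\lambda\widehat\psi=|\widehat\lambda\widehat\chi|^2$, where the real test function $\chi$ is normalized by

$$\int_0^\infty|\widehat\lambda(t)\widehat\chi(t)|^2\,\frac{dt}t=1.$$

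Taking Fourier transforms shows, for fixed small $\rho$, that

$$f'=f_0+\int_0^\rho b_t\,\frac{dt}t,\qquad b_t=(\Lambda_tf)*(\psi_t)', \tag{2.15}$$

where $f_0$ is smooth. We have $\|b_t\|_1\le Ct$, $\|b_t\|_\infty\le C$ and $\|b_t'\|_1\le C$. Splitting the integral at $t=h$ therefore gives $f'=f_1+f_2$, with

$$\|f_1'\|_1\le C\log(1/h),\qquad \|f_2\|_2\le Ch^{1/2}.$$

With $y$ held fixed, $E_h$ is linear in $f'$ and vanishes when $f'$ is constant. Hence

$$|E_h(a)|\le C\int_a^{a+h}|f_1'|+C\,\mathcal Mf_2(a+h/3),$$

where $\mathcal M$ is the local Hardy–Littlewood maximal operator. Its boundedness on $L^2$ gives $\|E_h\|_1=O(h^{1/2})$.

Now (2.14) gives $\|\Lambda_hf\|_1=O(h^{5/2})$, so $\|b_t'\|_1=O(t^{1/2})$. By (2.15), $f''\in L^1$. Then $|E_h(a)|\le C\int_a^{a+h}|f''|$, and (2.14) improves to $\|\Lambda_hf\|_1=O(h^3)$. Thus $f'''=F^{(4)}$ is a measure, as required.

At almost every $a$ we now have $\Lambda_hf=O(h^3)$ and $E_h=O(h)$, for both signs of $h$. By (2.12) and (2.13), $z-a=O(h^4)$. Also, by (2.1), at almost every $a$,

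$$F'(z)-Q'(z)=F[x,x,y,z,z](z-x)^2(z-y)=O(h^3). \tag{2.16}$$

The last estimate follows from $\Phi(x)-a=(z-a)\big(1-F[z,a]/Q'(z)\big)$. □

**Remark 2.6**

1. The computational order of convergence uses logarithms of errors. If it is merely defined for every starting point in a punctured ball, the method is non-terminating at the centre. Requiring this for an interval of right-hand sides already forces higher derivatives on a dense open set.
2. Discarding a null set of starting points does not change the notion of exact order, because $\Phi$ is continuous.
3. The proofs use the nonvanishing of the error. We do not claim the conclusions from the upper bound $\Phi(x)-x^*=O(|x-x^*|^{2^{n-1}})$ for a single function. The next section treats that bound when it holds uniformly on a class.

## 3 Ball convergence for arbitrary methods

Let $X$ be a normed linear space of $C^1$ functions on $\mathbb R$, closed under translation, such that

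$$\|H(\cdot+a)\|_X=\|H\|_X,\qquad \|H\|_\infty+\|H'\|_\infty\le\|H\|_X.$$

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. For $0<\delta\le1/(4n)$ define

$$\mathcal F_\delta=\{t+P(t)+H(t):\ \deg P<n,\ \|P\|\le\delta,\ \|H\|_X\le\delta\}.$$

Each $F\in\mathcal F_\delta$ satisfies $3/4\le F'\le5/4$ on $[-1,1]$ and has exactly one zero $x^*$ there.

An *$n$-measurement method* starts from $x$, evaluates $n$ real linear functionals of $F$, and returns a number $\Phi_F(x)$. Each functional, and the output, may depend in any deterministic way on $x$ and the earlier answers. This includes all methods using $n$ values of $F$ or of its available derivatives.

**Theorem 3.1** *For such a space $X$ and $n\ge3$, the following are equivalent.*

*(a) There are an $n$-measurement method and constants $\delta,r,K>0$ such that*

$$|\Phi_F(x)-x^*|\le K|x-x^*|^{2^{n-1}}\qquad(F\in\mathcal F_\delta,\ 0<|x-x^*|<r).$$

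*(b) There is a constant $C$ such that $\|H^{(n)}\|_\infty\le C\|H\|_X$ for all $H\in X$.*

*Proof* We use the Landau–Kolmogorov inequality [7],

$$\|H^{(j)}\|_\infty\le C_n\|H\|_\infty^{1-j/n}\|H^{(n)}\|_\infty^{j/n}\qquad(0\le j\le n).$$

Under (b), the inverses of the functions in $\mathcal F_\delta$ have uniformly bounded derivatives through order $n$. Estimate (2.7) for the Kung–Traub method gives (a).

Assume (a), and put $p=2^{n-1}$ and $N=2^n$. Positive constants $c,C$ below depend only on $n$ and $\delta$.

*Step 1: a polynomial inequality.* We use Colbrook's localisation lemma [5, Lemma 2.1], which states the following. Let $V$ be an $m$-dimensional space of complex polynomials of degree at most $N$, with $1\le m\le N$. If a nonzero member has at least $m$ zeros, counted with multiplicity, in a closed disc of radius $\rho$, then the Wronskian of $V$ has a zero in the concentric closed disc of radius $C(N,m)\rho$.

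Let $V_0\supset\dots\supset V_d$ be such spaces, with $d\le n$ and $\dim V_i=d+1-i$. Suppose that the Wronskian of $V_0$ has no zero in $|s|\le2$. Let $S_i$ contain the Wronskian zeros of $V_i$. Then

$$|Q(a)|\ge c\|Q\|\prod_{i=1}^d\min\{1,\operatorname{dist}(a,S_i)\}\qquad(Q\in V_d,\ |a|\le1). \tag{3.1}$$

Indeed, factorization gives $|Q(a)|\ge3^{-N}\|Q\|\prod_\beta\min\{1,|a-\beta|\}$, where $\beta$ runs over the zeros of $Q$. By the lemma, the $(d+1-i)$th nearest zero, if present, is at distance at least $c\operatorname{dist}(a,S_i)$. The lemma applied to $V_0$ keeps all further zeros at distance at least $c$.

*Step 2: a test family.* Let $\|H\|_X\le1$. Let $\widetilde H$ be its convolution with a nonnegative compactly supported mollifier, and put $M=\|\widetilde H^{(n)}\|_\infty$. It suffices to bound $M$ independently of $H$ and the mollifier.

Assume $M\ge1$, and translate so that $|\widetilde H^{(n)}(0)|\ge M/2$. Let $P_0$ be the Taylor polynomial of $\widetilde H$ at zero of degree $n-1$. Then $A=\max\{1,\|P_0\|\}\le CM^{1-1/n}$, so

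$$v:=\frac{\widetilde H-P_0}{A}=Bt^n+O(t^{n+1}),\qquad |B|\ge cM^{1/n}. \tag{3.2}$$

Let $T$ be the Taylor polynomial of $v$ of degree $N$.

With $v$ fixed, take $h>0$ small. A Riemann sum gives a convex combination $\widehat H$ of translates of $H$ with $\|\widehat H-\widetilde H\|_\infty\le h^{N+1}$. Put $\widehat v=(\widehat H-P_0)/A$. For $u\in\mathbb R^{n+1}$ define

$$F_u(t)=t+\delta\Big(hu_0+\sum_{j=1}^{n-1}u_jt^j+u_n\widehat v(t)\Big),\qquad
Q_u(s)=hu_0+\sum_{j=1}^{n-1}u_jh^js^j+u_nT(hs).$$

If $\|u\|_1\le1$, then $F_u\in\mathcal F_\delta$ and its zero is $ha(u)$, with $|a(u)|\le1$. We start the method at $x=2h$.

The map $u\mapsto Q_u$ is injective. Let $U_0^d=\{u:u_j=0\text{ for }j>d\}$. The Wronskian of its image is a nonzero constant for $d<n$. For $d=n$ it is a multiple of $T^{(n)}(hs)$, which has no zero in $|s|\le2$ when $h$ is small. For $u\in U_0^d$ with $\|u\|_1=1$,

$$\|Q_u\|\ge
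\begin{cases}
h,&d=0,\\
h^d,&1\le d<n,\\
|B|h^n,&d=n.
\end{cases} \tag{3.3}$$

*Step 3: the adversary.* As in [5], we keep the root away from Wronskian zeros. When the method chooses its $i$th functional, choose for each $d\ge i$ a subspace $U_i^d\subset U_{i-1}^d$ of dimension $d+1-i$ along which that measurement of $F_u$ is constant. Let $S_i$ contain exactly the Wronskian zeros of the images of these subspaces. Its cardinality is at most a constant $N_1=N_1(n)$.

Put $\ell_0=1$ and $\ell_j=h^{2^{j-1}-1}$ for $j\ge1$. Starting from $u^0=0$, we construct $u^1,\dots,u^n$ and constants $b_i>0$ depending only on $n,\delta$. The function $F_{u^j}$ will supply the first $j$ answers and satisfy

$$\operatorname{dist}(a(u^j),S_i)\ge\tfrac12b_i\ell_{i-1}\qquad(1\le i\le j). \tag{3.4}$$

Suppose that $u^j$ has been chosen, with $j<n$. The next functional, and hence $S_{j+1}$, is now determined. Choose $q^j\in U_j^j$ with $\|q^j\|_1=1$. By (3.1), (3.3) and (3.4),

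$$|Q_{q^j}(a(u^j))|\ge ch\ell_j.$$

The parameters $u^j+\tau q^j$, with $|\tau|\le1/(n+1)$, all give the same first $j$ answers. Since $F_u'\le5/4$, their scaled roots cover an interval of radius $r_j\ell_j$ about $a(u^j)$, where $r_j>0$ depends only on $n,\delta$. Decrease $r_j$ so that $r_j\le b_i/(2n)$ for all $1\le i\le j$.

Set $b_{j+1}=r_j/(N_1+1)$. The interval contains a point at distance at least $b_{j+1}\ell_j$ from $S_{j+1}$. Choose $u^{j+1}$ on the segment with that scaled root. The restrictions on the $r_j$, and the monotonicity of $\ell_j$, preserve (3.4) under all later moves.

Finally choose $q^n\in U_n^n$ with $\|q^n\|_1=1$. The same estimates give

$$|Q_{q^n}(a(u^n))|\ge c|B|h^n\ell_0\cdots\ell_{n-1}=c|B|h^p.$$

Replacing $T$ by $\widehat v$ changes this value by $O(h^{N+1})$, which is negligible as $h\to0$ with $v$ fixed.

The two parameters $u^n\pm q^n/(n+1)$ lie in the unit ball and give identical answers. Their roots differ by at least $c|B|h^p$. The method returns the same output for both, so (a) implies

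$$c|B|h^p\le2K(3h)^p.$$

By (3.2), $M\le CK^n$. Removing the mollification proves (b). □

**Remark 3.2** For $n=4$, a Lipschitz third derivative is precisely the hypothesis needed for a uniform eighth-order theorem in this setting. No choice of formula replaces it by a weaker Hölder, Zygmund or Sobolev condition. Derivatives beyond the fourth are unnecessary for every optimal method (1.2) with four evaluations, by (2.7).

## 4 Examples

**Example 4.1** For the function (1.4),

$$F''(x)=-\sum_{j\ge1}(4/5)^j\sin(2^jx).$$

This function is bounded by $4$ and is nowhere differentiable by Hardy's theorem [8]. It therefore has bounded variation on no interval.

Take Jarratt's method, method (1.3), or an optimal method (1.2) with $[1/3,5/3]\subset\Sigma$. By Theorems 2.3 and 2.5, every root outside a set of first category is a limit, from both sides, of starting points that reach it in one iteration. At these roots the method has no exact order.

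**Example 4.2** The regularity in Theorem 2.3 is best possible. Let $g',\dots,g^{(n-1)}$ be positive, with $g^{(n-1)}$ bounded, strictly increasing and discontinuous on a dense set. Apply a Kung–Traub method with $\gamma=0$ to $F=g^{-1}$. Since $R_k=0$ and $g[Z_k]>0$, it is non-terminating at every root. Yet $F$ is $C^{n-1}$ on no interval.

If instead $g^{(n)}$ is positive, continuous and nowhere differentiable, (2.6) gives exact order $2^{n-1}$ at every root. Thus the optimal order does not force an $(n+1)$th derivative.

**Example 4.3** Individual roots can be exceptional. Near zero take $g(y)=y+|y|^s$, with $2<s<3$, and use the Kung–Traub method with $n=3$ and $\gamma=0$. At $c=0$, (2.3) and (2.4) give

$$|\Phi(x)|\sim(s-1)(s-2)|x|^{2s-1}.$$

At every other nearby root the exact order is four. For $s=5/2$ the exact order is four everywhere, although $F''$ is not Lipschitz near zero. The dense open set in Corollary 2.4 therefore cannot be replaced by $D$.

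**Example 4.4** Apply (1.3) to $x+x^4=0$ near zero. Formula (2.12) gives $z\sim x^4/9$, and (2.16) gives $Q'(z)-F'(z)\sim x^3/3$. Hence

$$\Phi(x)\sim x^7/27.$$

The exponent seven in Theorem 2.5 is therefore the classical order of this method, although it is described as eighth-order in [1].

## 5 Conclusion

Conditions on the first derivative suffice for convergence, but an exact order carries further information about the function. For optimal methods (1.2), an exact order on a set of roots of second category forces $n$ derivatives almost everywhere on an interval. For Jarratt's method and (1.3), it forces four. For arbitrary methods with $n$ linear measurements, uniform convergence of order $2^{n-1}$ on the classes of Sect. 3 is possible exactly when the norm bounds the $n$th derivative.

We leave open whether positive measure can replace second category in Sect. 2, and whether an upper error bound alone suffices there.
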